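# A Nearly Optimal Rademacher Bound for Dependent Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** The views of one object are usually dependent, and a generalization bound should account for this. The main theorem of Xu, Tao and Xu bounds the generalization error by twice the Rademacher complexity $\mathcal R$, plus a deviation term involving a mixing matrix $M$. We show that this statement fails for dependent views, and we replace it by a nearly optimal one under the same assumptions. For losses of unit range and $x=\|M\|_\infty\mathcal R$ small, the complexity term is $O(x\ln^3(1/x))$, whatever the number of views and examples. The deviation term is unchanged. No valid complexity term can be of smaller order than $x\ln\ln(1/x)$. The upper bound needs no stationarity, Markov property, $\beta$-mixing or Dobrushin condition.

## 1 Introduction

Camera networks, sensor arrays and banks of feature extractors all describe one object through many measurements. These views influence each other, so they cannot be counted as independent observations. It is therefore important to know how much of the classical theory of generalization survives their dependence.

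One line of work concerns concentration of measure. Kontorovich and Ramanan [3] and Chazottes et al. [4] proved bounded difference inequalities in terms of a matrix that records the effect of each variable on later ones. Samson [5] obtained Bernstein-type inequalities using the square roots of such coefficients. London et al. [2] combined a mixing matrix with Rademacher complexity in structured prediction. Xu, Tao and Xu [1, Theorem 4] stated the corresponding bound for multi-view learning.

A second line compares time series with independent blocks. Yu [6], Mohri and Rostamizadeh [7], and Kuznetsov and Mohri [8] derived uniform bounds in this way under $\beta$-mixing. Sequential complexities [9] avoid mixing assumptions, but need not tend to zero even for threshold functions.

A third line assumes weak interactions. Dagan et al. [10] proved a Gaussian complexity bound when the total log-influence on each variable is below $1/2$. Recently, Chen, Liang and Wang [11] obtained sharp rates for binary VC classes under Dobrushin's condition.

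These results leave the setting of [1] unresolved. First, the proof in [1] exchanges individual views between two independent examples, which changes their joint law when the views are dependent. Second, a bound on $\|M\|_\infty$ implies neither $\beta$-mixing nor Dobrushin's condition. Finally, bounded difference inequalities ignore variances, so they do not support the usual chaining argument.

In this paper, we bound the generalization error of an arbitrary class by the Rademacher complexity of the dependent sample itself, using only $\|M\|_\infty$. To our knowledge, this is the first valid bound of that kind. The key step shows that making the past independent of the future costs about $\|M\|_\infty^2$ changed views. From it we derive a Bernstein-type inequality that does not involve Samson's square roots.

Section 2 formulates the problem, Section 3 states the results, and Section 4 concludes. All proofs are in Section 5.

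## 2 Problem Formulation

An example is a random vector $z=(z^1,\dots,z^m)$ whose views take values in standard Borel spaces. We write $z^B=(z^v)_{v\in B}$, and $\mathbb E_t$ for expectation given $z^{\le t}$. Intervals consist of integers. The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.1 View Dependence

The mixing matrix $M$ of [3] is upper triangular, with $M_{tt}=1$. Redraw $z^t$ from its conditional law given $z^{<t}$, which produces a second history of length $t$. For $j>t$, the entry $M_{tj}$ is the essential supremum of the total variation distance between the conditional laws of $z^{\ge j}$ given the two histories. The norm $\|M\|_\infty$ is the largest row sum.

A bound on this norm is a weak assumption. For even $m$, let $z^1,\dots,z^{m-1}$ be independent and uniform on $[0,1]$, and let $z^m$ copy a uniformly chosen view from the first half. Then $\|M\|_\infty\le3$. However, the $\beta$- and $\phi$-mixing coefficients at lag $m/2$ equal one, and Dobrushin's condition fails. The matrix $(\sqrt{M_{tj}})$ has spectral norm of order $\sqrt m$.

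### 2.2 Stability and Complexity

Let $\mathcal F$ be a nonempty countable class of tuples $f=(f_1,\dots,f_m)$, where $f_v$ is a measurable real function of $z^v$. The class has *multi-view stability* $\beta>0$ if changing one view changes $(f_v(z^v))_v$ by at most $\beta$ in $\ell_1$ norm. Equivalently, every $f_v$ has oscillation at most $\beta$. With independent uniform signs $\sigma_v$, define

$$\psi(\mathcal F,z)=\sup_{f\in\mathcal F}\frac1m\sum_{v}\big(\mathbb Ef_v(z^v)-f_v(z^v)\big),\qquad \mathcal R_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_v\sigma_vf_v(z^v).$$

Theorem 4 of [1] asserts that, with probability at least $1-\delta$,

$$\psi(\mathcal F,z)\le2\mathcal R_m(\mathcal F)+\beta\|M\|_\infty\sqrt{\frac{\ln(1/\delta)}{2m}}.\tag{1}$$

Our objective is to find the correct first term in (1).

## 3 Theoretical Analysis

We first study view dependence, then concentration, and finally the generalization error. Fix integers $K\ge\|M\|_\infty$ and $Q\ge2$, and put

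$$L=K^2Q,\qquad\Lambda=2+\ln Q.$$

A bounded measurable function is called *stable* in a set of views if changing any one of them changes its value by at most one.

### 3.1 View Dependence Analysis

For a partition $P$ of $\{1,\dots,m\}$ into intervals, let $z_P$ have independent blocks, each distributed as the corresponding block of $z$.

**Lemma 1.** *Let $B=(a,b]$ have length at most $L$, let $s\le b$, and put $x=z^B$, $w=z^{>b}$. Let $w'$ be a conditionally independent copy of $w$ given $z^{\le s}$. If $h(x,w)$ is stable in $x$, then*

$$|\mathbb E_sh(x,w)-\mathbb E_sh(x,w')|\le2K^2\Lambda.$$

*Consequently, if the intervals of $P$ have length at most $L$ and $h$ is stable in all views, then*

$$|\mathbb Eh(z)-\mathbb Eh(z_P)|\le2K^2\Lambda|P|.\tag{2}$$

Inequality (2) is a quantitative form of almost block independence [12]. It holds even when the laws of $z$ and $z_P$ are mutually singular. The next lemma shows that the past has little effect on the conditional mean of a stable function of the future.

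**Lemma 2.** *Let $h$ be a stable function of $z^{(b,d]}$, where $d-b\le L$. For $s\le b$,*

$$\mathbb E_s\exp\Big(\frac{\max_{s\le t\le b}|\mathbb E_th-\mathbb E_sh|}{CK^2\Lambda^2}\Big)\le2.$$

### 3.2 Concentration Analysis

Divide the views into $p$ intervals of length at most $L$, and let $\tilde z$ be the version of $z$ with these blocks independent. A *positive maximum* is a variable

$$N=\max_{g\in\mathcal G}\sum_vg_v(\tilde z^v),$$

where $\mathcal G$ is a finite class with values in $[0,1]$.

**Proposition 1.** *There is a universal $C_0\ge1$ such that, with $\theta=C_0K^2\Lambda^3$, every positive maximum satisfies*

$$\mathbb E\exp\Big(\frac\epsilon\theta\big[(1-\epsilon)N-\mathbb EN\big]\Big)\le e^{p\epsilon^2},\qquad|\epsilon|\le1.\tag{3}$$

*Hence, for $H\ge p$, any family of at most $e^H$ positive maxima satisfies*

$$\mathbb E\max_i\big(|N_i-\mathbb EN_i|-2\epsilon\,\mathbb EN_i\big)_+\le\frac{9\theta H}{\epsilon},\qquad0<\epsilon\le\tfrac12.\tag{4}$$

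For $L\ge m$ and $p=1$, this is a Bernstein-type inequality for $z$ itself. Its variance term is proportional to $\mathbb EN$ instead of $m$.

### 3.3 Generalization Error Analysis

Define the increasing function $\omega(x)=x\ln^3(e^3+\beta/x)$, with $\omega(0)=0$. Our main result is the following.

**Theorem 1.** *If $\mathcal F$ has multi-view stability $\beta$, then*

$$\mathbb E\,\psi(\mathcal F,z)\le C\,\omega\big(\|M\|_\infty\mathcal R_m(\mathcal F)\big).$$

*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\psi(\mathcal F,z)\le C\,\omega\big(\|M\|_\infty\mathcal R_m(\mathcal F)\big)+\beta\|M\|_\infty\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

Concatenating independent examples gives a block diagonal mixing matrix with the same norm. This yields the replacement for [1, Corollary 1].

**Corollary 1.** *Let $Z$ consist of $n$ independent copies of $z$, and define $\psi$ and $\mathcal R_{mn}$ by averaging over all $mn$ views. With probability at least $1-\delta$,*

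$$\psi(\mathcal F,Z)\le C\,\omega\big(\|M\|_\infty\mathcal R_{mn}(\mathcal F)\big)+\beta\|M\|_\infty\sqrt{\frac{\ln(1/\delta)}{2mn}}.$$

#### 3.3.1 Rademacher Complexity

The proof splits each function into a part treated by chaining and a remainder bounded without cancellation. This strategy comes from the theory of independent empirical processes [13], [14], and a related split is used in [11]. Two lemmas carry it out in our setting.

In both lemmas, $m=pL$, the blocks of $\tilde z$ have length $L$, and $\kappa=250\,\theta\Lambda$. Rademacher complexities always refer to the original vector $z$.

**Lemma 3.** *There is a universal $C_1$ with the following property. Let $\mathcal F$ be finite, with $m\mathcal R_m(\mathcal F)\le\rho$ for some $\rho>0$. Let $H\ge p$ and $\alpha\ge C_1\rho/(\sqrt\kappa H)$. Then some map $\pi:\mathcal F\to\mathcal F$ with at most $e^H$ values satisfies*

$$\sum_v\mathbb E\min\{1,(f_v-(\pi f)_v)^2/\alpha^2\}\le\kappa H\quad\text{for all }f.$$

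**Lemma 4.** *Let $\mathcal G$ be a finite class with values in $[0,1]$, and let $V=\max_g\sum_v\mathbb Eg_v$. Then*

$$\mathbb E\max_{g\in\mathcal G}\#\{v:g_v(\tilde z^v)=1\}\le C\big(V+\sqrt\kappa\,m\mathcal R_m(\mathcal G)+\kappa p\big).$$

#### 3.3.2 Lower Bound

**Theorem 2.** *There are universal $K_0,c>0$ with the following property. Let $K\ge K_0$ and $0<r\le c/K$. There is a sequence of finite-state, time-inhomogeneous Markov chains with $m\to\infty$, and of finite classes with stability $1$, such that $\|M\|_\infty\le K$, $\mathcal R_m(\mathcal F)\le r$, and*

$$\mathbb P\Big\{\psi(\mathcal F,z)\ge cKr\ln\ln\frac1{Kr}\Big\}\to1.$$

Along this sequence the right side of (1) is at most $2r+o(1)$, so (1) is false. It remains false if the factor $2$ is replaced by any function of $\|M\|_\infty$ alone. For $\beta=1$ and $K,r$ as in Theorem 2, the worst expected error under $\|M\|_\infty\le K$ and $\mathcal R_m\le r$ lies between

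$$cKr\ln\ln\frac1{Kr}\qquad\text{and}\qquad CKr\ln^3\frac1{Kr}.$$

## 4 Conclusion

Under view dependence, the worst generalization error is governed by the product $\|M\|_\infty\mathcal R_m(\mathcal F)$, up to logarithms of that product. Some unbounded extra factor is necessary. We have not determined its exact order, which lies between $\ln\ln$ and $\ln^3$. As in the statement of [1, Theorem 4], each $f_v$ depends only on its own view. Losses coupled through an inferred latent point are not covered.

## 5 Proofs

### 5.1 Standard Tools

**Martingale increments.** Each row of $M$ is nonincreasing from the diagonal on, so

$$M_{tj}\le K/(j-t+1).\tag{5}$$

Let $\mathbb E_t'$ denote expectation given the redrawn history of Section 2.1. If $h$ is a stable function of $z^{(a,b]}$ and $t\le b$, then

$$|\mathbb E_th-\mathbb E_t'h|\le2\sum_{j\in(a,b],\,j\ge t}M_{tj}\le2K\min\Big\{1,\frac{b-a}{b+1-t}\Big\}.\tag{6}$$

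Indeed, fix $z^{<t}$ and replace the views $t,t+1,\dots$ successively by fixed values. The change at step $j$ is a function of $z^{\ge j}$ bounded by one, and it vanishes unless $j\in(a,b]$. This gives the first inequality, outside a null set that does not depend on $h$. The second follows from the monotonicity of the row.

The squares of the bounds in (6) sum to at most $8K^2(b-a)$. Hoeffding's lemma therefore gives

$$\ln\mathbb E_se^{\lambda(h-\mathbb E_sh)}\le\lambda^2K^2(b-a).\tag{7}$$

**John–Nirenberg inequality** (see [15]). Suppose that a martingale $(X_t)_{s\le t\le b}$ satisfies $|X_t-X_{t-1}|\le\gamma$ and $\mathbb E_t|X_b-X_t|\le\gamma$ for all $t$. Then

$$\mathbb E_se^{\max_t|X_t-X_s|/(C\gamma)}\le2,\qquad\ln\mathbb E_se^{\lambda(X_b-X_s)}\le C\lambda^2\gamma^2\quad(|\lambda|\le c/\gamma).\tag{8}$$

By Doob's inequality, after any stopping time the martingale moves by more than $2\gamma$ with conditional probability at most $1/2$. The overshoot is at most $\gamma$. Hence $\mathbb P_s\{\max_t|X_t-X_s|\ge3k\gamma\}\le2^{-k}$, which implies (8).

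**Vector contraction** [16]. Let $T\subset\mathbb R^m$ be finite and let $P$ partition the coordinates. If each $h_B$ is $A$-Lipschitz in Euclidean norm, then

$$\mathbb E\max_{y\in T}\sum_{B\in P}\sigma_Bh_B(y_B)\le\sqrt2A\,\mathbb E\max_{y\in T}\sum_v\sigma_vy_v.\tag{9}$$

**Sudakov minoration** [17, Theorem 4.15]. Put $w=\mathbb E\max_{y\in T}|\sum_v\sigma_vy_v|$. For every $\epsilon>0$, the set $T$ is covered by at most $\exp(C^2w^2/\epsilon^2)$ translates of $CwB_1+\epsilon B_2$, where $B_1,B_2$ are the unit balls of $\ell_1,\ell_2$.

We use the following consequence. If $A,H>0$, $|T|\ge e^H$, and $\sum_v\min\{A^2,(y_v-y_v')^2\}\ge A^2H$ for all distinct $y,y'\in T$, then

$$\mathbb E\max_{y\in T}\sum_v\sigma_vy_v\ge cAH.\tag{10}$$

To derive it, translate $T$ so that $0\in T$. The left side is then at least $w/2$. Take $\epsilon=A\sqrt H/4$. Since $\min\{A^2,(u+u')^2\}\le2A|u|+2u'^2$, two points in the same translate force $A^2H\le4CAw+A^2H/2$. If there are no two such points, then $H\le C^2w^2/\epsilon^2$. Both cases give (10).

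### 5.2 Proof of Lemma 1

We may assume $b<m$. Replace the last $\min\{K^2,|B|\}$ views of $B$ by fixed values inside $h$. This changes the difference of the two expectations by at most $2K^2$.

Let $\mu_t$ and $\nu_t$ be the conditional laws of $x$ and $w$ given $z^{\le t}$, and put $A_t=\int h\,d(\mu_t\otimes\nu_t)$. Then $A_s=\mathbb E_sh(x,w')$ and $A_b=\mathbb E_bh(x,w)$. Let primes on $\mu_t,\nu_t$ refer to the redrawn history. Both measures are martingales, and the two histories are conditionally independent given $z^{<t}$. Thus

$$\mathbb E_{t-1}A_t-A_{t-1}=\frac12\,\mathbb E_{t-1}\int h\,d\big((\mu_t-\mu_t')\otimes(\nu_t-\nu_t')\big).$$

Put $D=b+1-t$ and integrate first in $x$. If $D\le K^2$, the result is zero. Otherwise (6) bounds it by $2K\min\{1,L/D\}$, uniformly in $w$. By (5), the measure $|\nu_t-\nu_t'|$ has mass at most $2K/(D+1)$. The total error is therefore at most

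$$2K^2+2K^2\sum_{D>K^2}\frac{\min\{1,L/D\}}{D+1}\le2K^2(2+\ln Q).$$

For (2), make the blocks independent one at a time, from left to right. At each step, condition on the blocks already separated and apply the first assertion with $s=0$. ∎

### 5.3 Proof of Lemma 2

By (6) and (8), it suffices to prove, for every $s\le b$, that

$$\mathbb E_s|\mathbb E_bh-\mathbb E_sh|\le CK^2\Lambda^2.\tag{11}$$

Condition on $z^{\le s}$. Let $h_0$ be obtained from $h$ by fixing the views in $(b,b+K^2]$, so that $|h-h_0|\le K^2$. Put $\ell_k=2^kK^2$, and consider the nonempty intervals

$$B_k=(b+\ell_k,b+2\ell_k]\cap(b,d],\qquad k\ge0.$$

There are at most $2\Lambda$ of them. Let $\mu_k$ be the conditional law of $z^{B_k}$, and define

$$h_{k+1}(w)=\int h_k(x,w)\,\mu_k(dx),\qquad u_k=h_k-h_{k+1}.$$

Here $x$ denotes the views in $B_k$ and $w$ the later views. Each $h_k$ is stable, and $h_0-\sum_ku_k$ is constant.

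For fixed $w$, the function $u_k(\cdot,w)$ is stable, is bounded by $L$, and has $\mu_k$-mean zero. Put $T_k=2K\sqrt{\ell_k\Lambda}$. By (7),

$$\int(|u_k(x,w)|-T_k)_+\,\mu_k(dx)\le2Le^{-\Lambda}\le K^2.$$

The integrand is stable in $x$. Let $\bar u_k$ be $u_k$ clipped to $[-T_k,T_k]$. Lemma 1 then gives

$$\mathbb E_s|u_k-\bar u_k|\le K^2+2K^2\Lambda.$$

The function $\bar u_k$ depends only on $z^{>b+\ell_k}$. By (5), its martingale increment at a time $t\le b$ is at most $2T_kK/(b+\ell_k+2-t)$ in absolute value. By orthogonality of the increments,

$$\mathbb E_s(\mathbb E_b\bar u_k-\mathbb E_s\bar u_k)^2\le4T_k^2K^2/\ell_k=16K^4\Lambda.$$

Each $u_k$ thus contributes at most $CK^2\Lambda$ to the left side of (11). Summing over $k$ proves (11). ∎

### 5.4 Proof of Proposition 1

**One block.** Let $I$ be an interval of length at most $L$ with right endpoint $d$. For an interval $J$, define $S_J\in\mathbb R^{\mathcal G}$ by $S_J(g)=\sum_{v\in J\cap I}g_v(z^v)$. Let $\Psi:\mathbb R^{\mathcal G}\to\mathbb R$ be convex, nondecreasing in each coordinate, and 1-Lipschitz in the maximum norm. We claim that

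$$\mathbb E\exp\Big(\frac\epsilon\theta\big[\Psi((1-\epsilon)S_I)-\mathbb E\Psi(S_I)\big]\Big)\le e^{\epsilon^2}.\tag{12}$$

The bracket equals $Y_d-Y_0$, where

$$Y_t=\mathbb E_t\Psi\big((1-\epsilon)S_{(0,t]}+S_{(t,d]}\big).$$

We divide time into random stages. In every stage but the last, the change of weight from $1$ to $1-\epsilon$ will compensate for the fluctuation.

Suppose that a stage starts at $a<d$, and condition on $z^{\le a}$. For $a\le t\le d$, put

$$\Psi_a(y)=\Psi((1-\epsilon)S_{(0,a]}+y),\qquad X_t=\mathbb E_t\Psi_a(S_{(a,d]}),\qquad W_t=X_t-\mathbb E_t\Psi_a(S_{(t,d]}).$$

Then $X_a=Y_a$, $W_a=0$ and $W_t\ge0$. By (6), $|X_t-X_{t-1}|\le2K$ and $|W_t-W_{t-1}|\le4K+1$.

Let $\gamma$ be a sufficiently large universal multiple of $K^2\Lambda^3$. The stage ends at the first time $\tau>a$ with $W_\tau\ge\gamma$, or at $\tau=d$ if there is no such time. We have $W_\tau\le\gamma+5K$. Also $\tau\in I$, because $W_t=0$ before $I$.

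**Fluctuation in a stage.** Fix $s\ge a$ and work on the event $\tau>s$. For each $b>s$ of the form $d-iK^2$, $0\le i<Q$, put $h_b=\Psi_a(S_{(b,d]})$. By monotonicity, $\mathbb E_sh_b\le X_s$. One such $b$ lies in $[\tau,\tau+K^2)$, and for it $X_\tau\le W_\tau+K^2+\mathbb E_\tau h_b$. Hence

$$X_\tau-X_s\le\gamma+5K+K^2+\max_b\max_{s\le t\le b}|\mathbb E_th_b-\mathbb E_sh_b|.$$

By Lemma 2, the last term has conditional mean at most $CK^2\Lambda^2\ln(2Q)\le\gamma$. Since $\mathbb E_sX_\tau=X_s$, we get

$$\mathbb E_s|X_\tau-X_s|=2\,\mathbb E_s(X_\tau-X_s)_+\le6\gamma.$$

Apply (8) to the stopped martingale. For a universal $c_0\le1$, it gives $\ln\mathbb E_ae^{\lambda(X_\tau-X_a)}\le\lambda^2\gamma^2/c_0$ whenever $|\lambda|\le c_0/\gamma$. Set $\theta=\gamma/c_0$ and $\lambda=\epsilon/\theta$. Then

$$\mathbb E_ae^{\lambda(X_\tau-X_a)}\le e^{c_0\epsilon^2}.\tag{13}$$

**Change of weight.** The function $\varphi(u)=\mathbb E_\tau\Psi_a(uS_{(a,\tau]}+S_{(\tau,d]})$ is convex, with

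$$\varphi(1)=X_\tau,\qquad\varphi(0)=X_\tau-W_\tau,\qquad\varphi(1-\epsilon)=Y_\tau.$$

Thus $Y_\tau\le X_\tau-\epsilon W_\tau$ for $0\le\epsilon\le1$, and the inequality is reversed for $\epsilon<0$. In both cases,

$$\lambda Y_\tau\le\lambda X_\tau-\lambda\epsilon W_\tau\le\lambda X_\tau-c_0\epsilon^2\mathbf 1\{\tau<d\}.$$

Together with (13), this yields

$$\mathbb E_a\exp\big(\lambda(Y_\tau-Y_a)-c_0\epsilon^2\mathbf 1\{\tau=d\}\big)\le1.$$

Start at $a=0$, and begin each stage where the previous one ended. There are at most $d$ stages, and exactly one ends at $d$. Successive conditioning proves (12).

**Several blocks.** Let $S_i$ be the vector of sums over block $i$ of $\tilde z$. Given the earlier blocks, apply (12) to block $i$ with

$$\Psi(y)=\mathbb E\max_g\Big((1-\epsilon)\sum_{j<i}S_j(g)+y(g)+\sum_{j>i}S_j(g)\Big),$$

where the expectation is over the later blocks. The brackets in (12) telescope to $(1-\epsilon)N-\mathbb EN$. This proves (3).

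For (4), put $U_i=(1-\epsilon)N_i-\mathbb EN_i$ and $U_i'=\mathbb EN_i-(1+\epsilon)N_i$. By (3) with $\pm\epsilon$, both $\mathbb E\max_i(U_i)_+$ and $\mathbb E\max_i(U_i')_+$ are at most $(\theta/\epsilon)\ln(1+e^{H+p})\le3\theta H/\epsilon$. It remains to note that

$$|N_i-\mathbb EN_i|\le2\epsilon\,\mathbb EN_i+2(U_i)_++(U_i')_+.\qquad∎$$

### 5.5 Proof of Lemma 3

Put $N_{ff'}=\sum_v\min\{1,(f_v-f_v')^2/\alpha^2\}$. Its mean is the same under $z$ and $\tilde z$. Suppose that there are $\lceil e^H\rceil$ functions with $\mathbb EN_{ff'}>\kappa H$ for every distinct pair. There are at most $e^{3H}$ such pairs.

The function $D=\min\{\kappa H,\min_{f\ne f'}N_{ff'}\}$, with the minimum taken over these pairs, is stable. By (4) with $\epsilon=1/4$, followed by (2),

$$\mathbb ED(z)\ge\kappa H/2-108\,\theta H-2K^2\Lambda p\ge\kappa H/4.$$

Since $D\le\kappa H$, the event $D(z)\ge\kappa H/8$ has probability at least $1/8$. On this event, the vectors $(f_v(z^v))_v$ satisfy the hypothesis of (10) with $A=\alpha\sqrt{\kappa/8}\ge\alpha$. The Rademacher average given $z$ is always nonnegative, so $\rho\ge c\alpha\sqrt\kappa H$. This is impossible if $C_1$ is large enough.

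Hence a maximal set with pairwise $\mathbb EN_{ff'}>\kappa H$ has at most $e^H$ elements. By maximality, every $f$ has an element $\pi f$ of this set with $\mathbb EN_{f,\pi f}\le\kappa H$. ∎

### 5.6 Proof of Lemma 4

Let $N$ be the maximum in the statement. It is a positive maximum. Put $q=\lceil12\kappa\rceil$. We may assume $\mathbb EN\ge qp$, so that

$$n:=p+\lceil\mathbb EN/q\rceil\le3\,\mathbb EN/q.$$

Let $\mathcal P$ consist of the partitions into at most $n$ intervals that refine the $p$ blocks and whose right endpoints are multiples of $K^2$. Then

$$|\mathcal P|\le\sum_{i\le n}\binom{pQ}{i}\le Q^n(1+1/Q)^{pQ}\le e^{n\Lambda}.$$

For an interval $B$, let $h_B(g)$ be the sum of the $\min\{2q,|B|\}$ largest observed values of $g_v$, $v\in B$. Put

$$N_P=\max_g\sum_{B\in P}h_B(g).$$

This function is stable. Evaluated on $\tilde z$, it is a positive maximum, since the choice of the retained indices can be included in the class.

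We claim that $\max_{P\in\mathcal P}N_P\ge\min\{N,\mathbb EN\}$. Take $g$ attaining $N$ and scan the views from left to right. Cut at the first multiple of $K^2$ by which $g$ has taken the value one at least $q$ times since the previous cut. Stop after $\lceil\mathbb EN/q\rceil$ cuts, or when the views run out. Each scanned interval contains at most $q+K^2\le2q$ ones. After adding the block boundaries, we have a partition in $\mathcal P$ that counts every scanned one. This proves the claim.

Apply (4) to $N$ with $\epsilon=1/4$, and to the family $(N_P)$ with $\epsilon=1/2$. This gives

$$\tfrac12\mathbb EN-36\,\theta p\le\mathbb E\min\{N,\mathbb EN\}\le2\max_P\mathbb EN_P(\tilde z)+18\,\theta n\Lambda.\tag{14}$$

Now fix $P$. Two applications of (2) give $\mathbb EN_P(\tilde z)\le\mathbb EN_P(z_P)+4K^2\Lambda n$. The blocks of $z_P$ are independent, and $\sum_B\mathbb Eh_B(g)\le V$. Classical symmetrization therefore gives

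$$\mathbb EN_P(z_P)\le V+2\,\mathbb E\max_g\sum_{B\in P}\sigma_Bh_B(g;z_P).$$

For fixed signs, the last maximum is stable, so (2) allows us to replace $z_P$ by $z$. Each $h_B$ is $\sqrt{2q}$-Lipschitz in the vector of values, so (9) applies. We obtain

$$\mathbb EN_P(\tilde z)\le V+4\sqrt q\,m\mathcal R_m(\mathcal G)+8K^2\Lambda n.$$

Insert this in (14). The error terms total

$$36\,\theta p+18\,\theta n\Lambda+16K^2\Lambda n\le\kappa n\le\mathbb EN/4.$$

Hence $\mathbb EN\le8V+32\sqrt q\,m\mathcal R_m(\mathcal G)$. ∎

### 5.7 Proof of Theorem 1

**Reductions.** Scale so that $\beta=1$. Let $K=\lceil\|M\|_\infty\rceil\le2\|M\|_\infty$, and let $r>0$ satisfy $r\ge\mathcal R_m(\mathcal F)$. It suffices to show that $\mathbb E\psi\le C\omega(Kr)$. Since $\psi\le1$, we may assume $Kr\le1$. By monotone convergence, we may take $\mathcal F$ finite. Choose

$$Q=\lceil4/(Kr)^2\rceil.$$

Replace $z$ by $L$ independent copies and $\mathcal F$ by its $L$-fold Cartesian product. This preserves $\mathbb E\psi$, the Rademacher complexity and $\|M\|_\infty$. We may therefore assume $m=pL$.

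Subtract from each $f_v$ its mean. This leaves $\psi$ unchanged and, by Jensen's inequality, at most doubles the complexity. Now $|f_v|\le1$ and $m\mathcal R_m(\mathcal F)\le\rho:=2mr$. Since $p=m/(K^2Q)$ and $\sqrt\kappa\le CK\Lambda^2$, the choice of $Q$ gives

$$K^2\Lambda p\le CK\rho,\qquad K\sqrt{mp}\le K\rho,\qquad\sqrt\kappa\,p\le C\rho.\tag{15}$$

The function $m\psi$ is stable. By (2) and (15), it suffices to prove

$$m\,\mathbb E\psi(\mathcal F,\tilde z)\le C\Lambda\sqrt\kappa\,\rho,\tag{16}$$

because $\Lambda\sqrt\kappa\,\rho/m\le CKr\Lambda^3\le C\omega(Kr)$.

**Finite families.** Let $H\ge p$. Consider at most $e^H$ tuples $u$ with $|u_v|\le1$ and $\sum_v\mathbb Eu_v^2\le V$. We claim that

$$\mathbb E\max_u\Big|\sum_v\big(u_v(\tilde z^v)-\mathbb Eu_v\big)\Big|\le C(V+\kappa H).\tag{17}$$

Put $J=\lceil\log_2Q\rceil$. For $0\le j<J$ and each sign, apply (4) with $\epsilon=2^{-j-1}$ to the sums of the functions

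$$2^j|u_v|\,\mathbf 1\{2^{-j-1}<\pm u_v\le2^{-j}\}.$$

Multiply by $2^{-j}$ and add. For each $u$, the terms involving the means total at most $2\sum_v\mathbb Eu_v^2$, because $2^{-j}|u_v|\le2u_v^2$ on layer $j$. The other terms have total expectation at most $36J\theta H$. The values with $|u_v|\le2^{-J}$ contribute at most $2m/Q=2K^2p$. This proves (17).

**Chaining.** For $0\le k\le J$, put

$$H_k=2^kp,\qquad\alpha_k=\frac{C_2\rho}{\sqrt\kappa H_k}.$$

By (15), we can choose the universal constant $C_2\ge C_1$ so that $\alpha_0\ge1$. Since $H_J\ge m/K^2$, we also have $m\alpha_J\le C_2K\rho$.

Let $\pi_k$ be the map given by Lemma 3 for $H_k$ and $\alpha_k$. Put

$$g_k=\min\{1,(f-\pi_kf)^2/\alpha_k^2\}.$$

For $k\ge1$, let $u_k$ be $\pi_kf-\pi_{k-1}f$ clipped to $[-6\alpha_k,6\alpha_k]$. At every value of every view,

$$\Big|f-\pi_0f-\sum_{k=1}^Ju_k\Big|\le2\alpha_J+16\sum_{k=1}^J\alpha_k\mathbf 1\{g_k=1\}.\tag{18}$$

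To check this, let $k$ be the first index with $|f-\pi_kf|>2\alpha_k$. Then $k\ge1$, $g_k=1$, and no clipping occurs before $k$. The left side is at most $2\alpha_{k-1}+6\sum_{j\ge k}\alpha_j\le16\alpha_k$. If there is no such index, the left side is at most $2\alpha_J$.

We now bound the contribution of each part to the left side of (16).

1. There are at most $e^p$ functions $\pi_0f$. By (7) and the independence of the blocks, they contribute at most $2K\sqrt{mp}\le2K\rho$.

2. There are at most $e^{2H_k}$ functions $u_k$. Since $|u_k|/(6\alpha_k)\le\sqrt{g_k}+\sqrt{g_{k-1}}$, inequality (17) applies to $u_k/(6\alpha_k)$ with $V=3\kappa H_k$. Level $k$ contributes at most $C\alpha_k\kappa H_k\le C\sqrt\kappa\,\rho$.

3. The class $\mathcal G_k$ of all $g_k$ has sums of means at most $\kappa H_k$. The map $y\mapsto\min\{1,y^2/\alpha_k^2\}$ is $(2/\alpha_k)$-Lipschitz, so (9) gives $m\mathcal R_m(\mathcal G_k)\le C\rho/\alpha_k$. By Lemma 4, the remainder in (18) and its mean together contribute at most

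$$4m\alpha_J+C\sum_{k=1}^J\alpha_k\Big(\kappa H_k+\frac{\sqrt\kappa\,\rho}{\alpha_k}+\kappa p\Big)\le CJ\sqrt\kappa\,\rho.$$

Since $J\le2\Lambda$, these bounds prove (16).

**Deviation term.** This step is the bounded difference argument of [3], [4]. Return to the original $z$ and $\mathcal F$, and fix $z^{<t}$. For $j\ge t$, let $\psi_j$ be the supremum of $\psi$ over the views $t,\dots,j-1$. It is measurable, being a countable supremum of sums of functions of single views.

We have $\psi_t=\psi$, and $\psi_{m+1}$ is constant. Each difference $\psi_{j+1}-\psi_j$ is a function of $z^{\ge j}$ with values in $[0,\beta/m]$. Hence $|\mathbb E_t\psi-\mathbb E_t'\psi|\le\beta\|M\|_\infty/m$. The Azuma–Hoeffding inequality gives

$$\mathbb P\{\psi>\mathbb E\psi+y\}\le\exp\Big(-\frac{2my^2}{\beta^2\|M\|_\infty^2}\Big),$$

which completes the proof. ∎

### 5.8 Proof of Theorem 2

**A killed walk.** Let $k\ge4$ be even. Start a simple random walk at $k/2$, and send it to a single absorbing state at the first time $T$ that it hits $\{0,k\}$. Then $\mathbb ET=k^2/4$.

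Let $A$ be its transition matrix on $\{1,\dots,k-1\}$. This matrix is symmetric, with spectral norm $\xi=\cos(\pi/k)$ and corresponding eigenvector $\sin(\pi y/k)$. The number $\zeta=\xi^{k^2}$ lies in $[c,1/2]$.

The $u$-step probabilities $p_u$ of the walk on $\mathbb Z$ are at most $u^{-1/2}$. So every row of $A^{k^2}$ has Euclidean norm at most $k^{-1/2}$. The Cauchy–Schwarz inequality and the eigenvector give, respectively,

$$\|A^u\|_{1\to1}\le\xi^{u-k^2},\qquad\mathbb P\{T>u\}\ge\xi^u.\tag{19}$$

By the reflection principle,

$$A^u(y,y')=\sum_{i\in\mathbb Z}\big[p_u(y'-y+2ik)-p_u(y'+y+2ik)\big],$$

and the right side vanishes for $y\in\{0,k\}$. Also $\sum_w|p_u(w+1)-p_u(w-1)|=2\max p_u$. Hence the rows $y-1$ and $y+1$ of $A^u$ differ by at most $4/\sqrt u$ in $\ell_1$.

Redrawing one step can only exchange $y-1$ and $y+1$. By the Markov property, $M_{t,t+u}\le4/\sqrt u$. By (19), also $M_{t,t+u}\le(4/k)\xi^{u-2k^2}$ for $u>k^2$. Summing over $u$ gives $\|M\|_\infty\le C_3k$ for a universal $C_3\ge1$. Take $K_0=4C_3$, and let $k$ be the largest even integer not exceeding $K/C_3$.

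**The class.** Let $\ell\ge3$ and $n=\lceil\zeta^{-\ell}\rceil$. Concatenate $n$ independent walks, each observed at times $1,\dots,\ell k^2$. Divide each walk into $\ell$ periods of length $k^2$, numbered from the end.

The function $f^{(i)}$ equals $-1/j$ at a view in period $j$ of walk $i$ if that walk is not yet absorbed. It equals zero otherwise. These $n$ functions form a class with stability $1$.

By (19), with probability at least $1-1/e$ some walk survives to the end. The total of $-f^{(i)}$ on that walk is at least $k^2\ln\ell$, whereas every $-f^{(i)}$ has expected total at most $k^2/4$. Hence

$$m\,\mathbb E\psi\ge\tfrac14k^2\ln\ell.\tag{20}$$

Say that a walk has type $j$ if its last unabsorbed view lies in period $j$. By (19), the expected number of walks of type $j$ is at most $n\zeta^{\ell-j-1}\le2\zeta^{-j-1}$. On such a walk, the squared values of $f^{(i)}$ sum to at most $2k^2/j$. Hoeffding's inequality gives

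$$\mathbb P\Big\{\max_i\sum_v\sigma_vf^{(i)}_v(z^v)>yk\Big\}\le\sum_{j\ge1}2\zeta^{-j-1}e^{-jy^2/4}.$$

For $y$ above a universal constant, the right side is at most $Ce^{-y^2/4}$. Therefore $m\mathcal R_m\le C_4k$ for a universal $C_4\ge1$.

**Choice of parameters.** Take $\ell=\lfloor c'\ln(1/(Kr))\rfloor$ with a small universal $c'$. If $Kr$ is small enough, then $\ell\ge3$ and $n\ell k^2\le k/r$. Append constant views, on which all functions vanish, until $m=\lceil C_4k/r\rceil$. Then $\mathcal R_m\le r$, and (20) gives

$$\mathbb E\psi\ge cKr\ln\ln\frac1{Kr}.$$

Finally, concatenate independent copies of this construction and take the Cartesian product class. The norm of $M$ and the Rademacher complexity are unchanged, while $\psi$ becomes an average of i.i.d. bounded variables. The law of large numbers completes the proof. ∎
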